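# ScreenFW: Minimax-Optimal Black-box Optimization of Deep Neural Networks in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks were brought into black-box optimization to escape the curse of dimensionality. Their guarantees, however, rest on the Neural Tangent Kernel and bound the average regret by $T^{-1/(2d)}$, which is uninformative until the number of evaluations $T$ is exponential in the dimension $d$. We determine what is achievable when the objective is itself a bias-free ReLU network of any depth and width. Our only constraint is a bound $B$ on the Gaussian width of its gradients, which follows from a bound on its weight norms. For $d^2\,\mathrm{polylog}(d)\le T\le e^{o(d)}$, the minimax cumulative regret is

$$(1+o(1))\,BT\sqrt{\frac{2}{\log (T/d)}} .$$

It is attained by screening random points and running Frank–Wolfe once from the best of them, with $O(d)$ operations per evaluation. Any fixed accuracy needs only $O(d^2)$ noisy evaluations, as for linear objectives. We also characterize the complexity at small widths, and obtain the sharp dimension-free complexity of global optimization with gradients for networks with biases.

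## 1. Introduction

Black-box optimization seeks the maximum of an unknown function from noisy evaluations. Gaussian process methods solve this problem well in low dimension but degrade as the dimension grows. Phan-Trong, Tran-The and Gupta [1] therefore proposed NeuralBO, which models the objective by a deep bias-free ReLU network on an annulus $a\le\|x\|\le b$. They close by asking for a theory beyond over-parameterized networks.

Their analysis assumes that the objective lies in a ball of the reproducing kernel Hilbert space (RKHS) of the Neural Tangent Kernel (NTK). The stated regret is $\widetilde O(T^{1-1/(2d)})$, which is linear in $T$ whenever $T=e^{o(d)}$. This leaves the motivating question open: can a deep network be optimized globally with a number of evaluations polynomial in the dimension? Known evidence is discouraging, since one ReLU neuron with a bias already requires exponentially many [7].

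We show that the answer is yes, at every fixed accuracy, for the architecture and domain of [1]. The absence of biases is what makes this possible. Our contributions are:

- **The minimax regret with its leading constant** (Theorem 1). The upper bound holds for every depth and width, with no assumption on rank, separation, signs or local maxima. The matching lower bound uses two hidden layers.
- **An efficient algorithm**, ScreenFW. It needs no training oracle and no acquisition maximizer. Its running time is linear in the number of evaluations, and its memory is $O(d)$.
- **The complexity at every width** (Theorem 2), up to a constant in the exponent and a factor of order $d^2$.
- **Global optimization with gradients** (Theorem 3). For networks with biases, on convex sets, the dimension-free complexity of finding an $\varepsilon$-maximizer is $\exp(2B^2/\varepsilon^2\pm O(B/\varepsilon))$. Frank–Wolfe with random restarts attains it.

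## 2. Related Works

### 2.1. Neural optimization through kernels

NeuralUCB [2], NeuralTS [3] and NeuralBO [1] linearize a wide network and bound regret through an effective dimension or the information gain $\gamma_T$. Kassraie and Krause [4] show that $\gamma_T=\widetilde O(T^{1-1/d})$ for the NTK and obtain regret $\widetilde O(T^{1-1/(2d)})$. Recent work gives general lower bounds of order $\sqrt{T\gamma_T}$ up to logarithms [5], and kernel-based guarantees for nonlinear models [6]. Remark 2 explains why an NTK ball cannot give vanishing average regret at polynomial horizons.

### 2.2. Bandits with neural network rewards

Dong, Yang and Ma [7] prove an exponential lower bound for a neuron with a bias by hiding a spherical cap; see also [8]. Global guarantees are known for polynomial activations [9], for ridge functions [10], and for one hidden layer of separated unit-norm neurons [11]. Dong and Ma [12] rule out uniform recovery of infinitely wide bias-free two-layer networks from $\mathrm{poly}(d,1/\varepsilon)$ samples. For prediction, weight norms give guarantees independent of network size [13]. We know of no earlier counterpart for the global optimization of deep networks.

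### 2.3. Optimization with low-dimensional structure

Random embeddings [14, 15] give dimension-free guarantees when the objective depends on a few linear forms. Subspace estimation [16] also needs a conditioning assumption. Our objectives can have full rank, and the directions that determine the optimum can be invisible on almost the whole domain.

### 2.4. Tools from earlier work

Our complexity measure is a symmetrized form of Eldan's Gaussian-width gradient complexity [17], which builds on Chatterjee and Dembo [18]. Pairing Gaussian isoperimetry with the Cameron–Martin formula is standard in the theory of small ball probabilities [19, 20]. The ascent step is due to Frank and Wolfe [21], and the gradient estimator is that of Nesterov and Spokoiny [22]. Our lower bound combines the hidden cap of [7] with an approximation of the Euclidean norm in the style of [23].

## 3. Preliminaries

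### 3.1. Problem Setting

We maximize $f$ over $\mathcal D=\{x\in\mathbb R^d: a\le\|x\|\le1\}$, where $0\le a\le 1$. An outer radius $b$ is handled by replacing $B$ with $bB$. In round $t$ the learner chooses $x_t\in\mathcal D$ and observes $y_t=f(x_t)+\omega_t$. Let $x^*$ be a maximizer and $f^*=f(x^*)$. The cumulative regret is $R_T=\sum_{t\le T}(f^*-f(x_t))$.

As in [1], a network of depth $L$ and width $m$ is a function

$$f(x)=W_L\,\phi(W_{L-1}\cdots\phi(W_1x)),\qquad \phi(s)=\max(s,0),$$

with at most $m$ units in each hidden layer. It is *homogeneous*: $f(sx)=sf(x)$ for $s\ge0$.

We write $\mathbb B$ for the closed unit ball, $Z$ for a standard Gaussian vector and $\mu$ for its law. The letters $C,c$ denote positive absolute constants.

### 3.2. Gaussian Sensitivity

**Definition 1.** For a Lipschitz function $f:\mathbb R^d\to\mathbb R$, define

$$\|\xi\|_f=\sup_{x\in\mathbb R^d,\;s>0}\frac{|f(x+s\xi)-f(x)|}{s},\qquad S(f)=\mathbb E\|Z\|_f .$$

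We call $S(f)$ the *Gaussian sensitivity* of $f$.

The map $\|\cdot\|_f$ is a seminorm. Suppose that $S(f)\le B$. Wherever $f$ is differentiable, $|\langle\nabla f(x),Z\rangle|\le\|Z\|_f$, and taking expectations gives $\sqrt{2/\pi}\,\|\nabla f(x)\|\le B$. Therefore

$$|f(x+\xi)-f(x)|\le\|\xi\|_f\le\Lambda\|\xi\|,\qquad \Lambda:=\sqrt{\pi/2}\,B. \tag{1}$$

For a network, $\|\xi\|_f\le\|W_1\xi\|\prod_{l\ge2}\|W_l\|_{\rm op}$. Hence

$$S(f)\le\|W_1\|_F\prod_{l\ge2}\|W_l\|_{\rm op}. \tag{2}$$

This remains true with biases and with any 1-Lipschitz activation.

Let $\mathcal F_{L,m}(B)$ be the class of bias-free ReLU networks with $S(f)\le B$. Let $\mathcal N_{L,m}(B)$ be the subclass for which the right side of (2) is at most $B$.

### 3.3. Gaussian Measure

We use four standard facts.

- **(G1)** If $F$ is convex and Lipschitz, then $\mathbb P(F(Z)\le\mathbb EF(Z))\ge\frac12$ [24].
- **(G2)** If $A$ is closed and $\mu(A)\ge\frac12$, then $\mu(A+r\mathbb B)\ge1-\frac12e^{-r^2/2}$ [25].
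- **(G3)** If $F$ is 1-Lipschitz, then $\mathbb P(F(Z)\ge\mathbb EF(Z)+r)\le e^{-r^2/2}$ [26].
- **(G4)** For measurable $A$, we have $\mu(A+v)\ge e^{-\|v\|^2}\mu(A)^2$. If $A=-A$, then $\mu(A+v)\ge e^{-\|v\|^2/2}\mu(A)$.

Both parts of (G4) follow from $\mu(A+v)=e^{-\|v\|^2/2}\int_Ae^{-\langle v,z\rangle}d\mu(z)$. The first uses Cauchy–Schwarz, and the second uses $\cosh\ge1$.

## 4. Proposed ScreenFW Algorithm

Homogeneity lets us evaluate $f$ outside the domain. For $z\ne0$, a call to $Q(z)$ queries $z/\|z\|\in\mathcal D$ and multiplies the answer by $\|z\|$. It returns $f(z)+\|z\|\omega$ with fresh noise $\omega$. Put $\kappa=\lceil1+R^2/B^2\rceil$, where $R$ is the noise level.

**Algorithm 1 (ScreenFW).** *Input:* an integer $\ell$ with $3\le\ell\le d$.

1. Set $K=\lceil e^\ell\rceil$ and $r=\sqrt{2\ell+2\log\ell}$. Draw independent standard Gaussian vectors $Z_1,\dots,Z_K$ and put $p_i=Z_i/r$.
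2. For each $i$, average $\kappa d\ell^2$ calls to $Q(p_i)$. Let $z_0$ be the point with the largest average.
3. Compute $\hat z=\mathrm{Ascend}(z_0,\ell,\mathbb B)$.
4. Draw a uniform unit vector $v$. Choose $s\in[0,2]$ so that $\hat x=\hat z+sv$ has norm one.
5. Recommend $\hat x$ and query it in all remaining rounds.

**Algorithm 2 (Ascend).** *Input:* $z_0\in\mathbb R^d$, an integer $\ell\ge1$, and a compact convex set $\mathcal K$ with $0\in\mathcal K\subseteq\mathbb B$.

1. Set $\sigma=\ell^{-1}$, $\eta=\ell^{-3}$, $J=\ell^4$ and $n=\kappa d^2\ell^6$.
2. For $j=0,\dots,J-1$, draw fresh standard Gaussian vectors $V_1,\dots,V_n$ and set

$$\hat g_j=\frac1n\sum_{i=1}^n\frac{Q(z_j+\sigma V_i)-Q(z_j-\sigma V_i)}{2\sigma}\,V_i, \tag{3}$$

$$e_j\in\arg\max_{e\in\mathcal K}\langle\hat g_j,e\rangle,\qquad z_{j+1}=(1-\eta)z_j+\eta e_j .$$

3. Return $\hat z=z_J-(1-\eta)^Jz_0$.

For $\mathcal K=\mathbb B$, the vector $e_j$ is the normalized gradient estimate. If the points $p_i$ are processed one at a time, ScreenFW uses $O(d)$ memory and $O(d)$ arithmetic operations per query.

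**Discussion.** The starting point has norm about $\sqrt d/r$, so it lies far outside the ball. However, $f$ is insensitive to almost all of that length. By isoperimetry, every screened point is a point of $\mathbb B$ plus a perturbation $\xi$ with $\|\xi\|_f\le B/r$.

Frank–Wolfe acts separately on these two parts. It moves the feasible part in a direction that does not decrease the objective to first order, and it shrinks $\xi$ geometrically. The total loss is about $\|\xi\|_f$, however many local maxima $f$ has. The decomposition appears only in the analysis, so the algorithm never has to learn the weights or a relevant subspace.

## 5. Regret Analysis

**Assumption 1.** The objective is Lipschitz and homogeneous, and $S(f)\le B$.

This covers $\mathcal F_{L,m}(B)$ for all $L$ and $m$.

**Assumption 2.** The noise variables are independent, centered and $R$-sub-Gaussian. They are independent of the learner's internal randomness.

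Queries may depend on earlier noise. We do not use the assumption in [1] that the noise is independent of the whole query sequence.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) ScreenFW makes its recommendation after $\kappa d\ell^2\lceil e^\ell\rceil+2\kappa d^2\ell^{10}$ queries, and*

$$\mathbb E[f^*-f(\hat x)]\le B\sqrt{\frac2\ell}+CB\Big(\frac{\log\ell}{\ell}+\frac1{\sqrt d}\Big).$$

*Now fix $B,R>0$ and let $d\to\infty$, with $T\ge d^2\log^{12}d$ and $\log T=o(d)$.*

*(b) With $\lambda=\log(T/d)$ and $\ell=\lfloor\lambda-3\log\lambda\rfloor$, ScreenFW satisfies, uniformly in $f$,*

$$\mathbb ER_T\le(1+o(1))\,BT\sqrt{\frac2{\log(T/d)}} .$$

*(c) Suppose the noise is $N(0,R^2)$, $L\ge3$ and $m/d\to\infty$. Then every adaptive algorithm satisfies*

$$\sup_{f\in\mathcal F_{L,m}(B)}\mathbb ER_T\ge(1-o(1))\,BT\sqrt{\frac2{\log(T/d)}} .$$

*If only $m/\log T\to\infty$, the same lower bound holds with $\log T$ in place of $\log(T/d)$.*

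**Remark 1.** Letting $\ell$ grow slowly in (a) gives vanishing average regret whenever $d\to\infty$ and $T/d^2\to\infty$. This threshold is optimal, because linear objectives force regret $\Omega(Rd\sqrt T)$ for $T\ge\max\{d,(Rd/B)^2\}$ [27, Theorem 24.2]. Also, $\log T\le2\log(T/d)$ in our range. So ScreenFW remains within a factor $\sqrt2+o(1)$ of optimal down to widths just above $\log T$.

**Remark 2.** An NTK ball behaves differently. On the unit sphere the NTK is $\sum_ja_j\langle x,x'\rangle^j$, where the $a_j\ge0$ do not depend on $d$ and infinitely many are positive. The function $B\sqrt{a_j}\langle u,x\rangle^j$ has RKHS norm at most $B$, and its mean square over a uniform unit vector $u$ is $O(d^{-j})$. When $T=o(d^j)$, the argument for (c), with zero as the reference function, shows that the average regret stays bounded below. The two classes are not nested: Theorem 1 replaces the RKHS assumption of [1] by one that weight norms control directly.

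The next theorem treats all widths and accuracies. Let $N(\varepsilon)$ be the least number of queries that yields an $\varepsilon$-maximizer with probability at least $2/3$ for every $f\in\mathcal N_{L,m}(B)$.

**Theorem 2.** *Let Assumption 2 hold, and let $L,m\ge3$, $d\ge2$ and $0<\varepsilon\le cB$. Put*

$$k=\min(m,d),\qquad H=k\log\Big(1+\frac{B^2}{k\varepsilon^2}\Big).$$

*Then $e^{cH}\le N(\varepsilon)\le\kappa d^2e^{CH}$.*

Thus the exponent grows with the width until $k\approx B^2/\varepsilon^2$ and then saturates.

Homogeneity can be dropped if the objective accepts inputs outside the feasible set. This is the case, for example, when one maximizes a trained surrogate network.

**Theorem 3.** *Let $f$ be any Lipschitz function with $S(f)\le B$, and let $\mathcal K$ be compact and convex with $0\in\mathcal K\subseteq\mathbb B$. Suppose a query at any point of $\mathbb R^d$ returns the exact value of $f$, and its gradient if it exists.*

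*(a) Let $r>0$. Run Ascend from $z_0=Z/r$, replacing (3) by the average of $\ell^4$ independent copies of $\nabla f(z_j+\sigma V)$, where $V$ is standard Gaussian. With probability at least $\frac14e^{-r^2/2}$,*

$$f(\hat z)\ge\max_{\mathcal K}f-\frac{2B}r-\frac{11B}\ell .$$

*(b) Consider the least number of queries that yields an $\varepsilon$-maximizer with probability at least $2/3$, uniformly in $d$, $\mathcal K$ and $f$. As $\varepsilon/B\to0$, this number is*

$$\exp\big(2B^2/\varepsilon^2\pm O(B/\varepsilon)\big).$$

## 6. Proof of the Main Theorem

The proof uses four lemmas, stated and proved in Appendix A. Lemma 1 describes the screened points. Lemma 2 controls Frank–Wolfe from an infeasible start, and Lemma 3 bounds its estimation error. Lemma 4 constructs the hard instances. Theorems 2 and 3 are proved in Appendix B.

**Proof of Theorem 1(a).** The query count follows from the algorithm. By (1), the gap of any point of $\mathcal D$ is at most $2\Lambda\le3B$. The failure event of Lemma 1 therefore contributes at most $12B/\ell$.

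Condition on points $p_1,\dots,p_K$ that satisfy Lemma 1. Let $\Delta$ be the largest absolute error among the averages in Step 2. By Lemma 1(ii), each error is sub-Gaussian with parameter at most

$$\frac{2R\sqrt{d/\ell}}{\sqrt{\kappa d\ell^2}}\le 2B\ell^{-3/2}.$$

Hence $\mathbb E\Delta\le2B\ell^{-3/2}\sqrt{2\log(2K)}\le CB/\ell$. By Lemma 1(iii),

$$f(z_0)\ge f^*-\frac Br-\frac{3B\log\ell}\ell-2\Delta .$$

Lemma 1(i) holds for every screened point, so it holds for $z_0$. Lemma 2 then gives $\hat z\in\mathbb B$ and

$$f(\hat z)\ge f(z_0)-\frac Br-\zeta .$$

By Lemma 3 and Lemma 1(ii), $\mathbb E\zeta\le CB/\ell$.

Step 4 loses at most $2\|v\|_f$. The length and direction of $Z$ are independent, so $\mathbb E\|v\|_f=S(f)/\mathbb E\|Z\|\le CB/\sqrt d$. Adding these losses and using $2B/r\le B\sqrt{2/\ell}$ proves (a). ∎

**Proof of Theorem 1(b).** We have $\lambda\to\infty$ and $\ell/\lambda\to1$, and eventually $3\le\ell\le d$. Screening takes at most $2\kappa d\ell^2e^\ell\le2\kappa T/\lambda$ queries.

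The function $T/\log^{11}T$ is eventually increasing, so $T\ge d^2\log^{12}d$ implies $d^2\log^{11}T=o(T)$. Ascend therefore takes $o(T/\lambda)$ queries. The rounds before the recommendation cost $O(BT/\lambda)=o(BT/\sqrt\lambda)$ in total.

By (a) and $\lambda=o(d)$, each later round costs at most $(1+o(1))B\sqrt{2/\lambda}$ in expectation. ∎

**Proof of Theorem 1(c).** Take $k=d$ for the first claim and $k=\min\{d,\lfloor\sqrt{m\log T}\rfloor\}$ for the second. In both cases $k/m\to0$, $\log T=o(k)$ and $T/k\to\infty$. Apply Lemma 4 with $\rho=\sqrt{2\log(T/k)}$. Its height parameter satisfies

$$h=(1-o(1))\,B\sqrt{2/\log(T/k)},\qquad h\to0,\qquad B/\sqrt k=o(h).$$

Let $P_0$ and $P_u$ be the laws of the interaction under the objectives $q$ and $f_u$. Draw $u$ uniformly. The chain rule for relative entropy and Lemma 4(ii) give

$$\mathbb E_u\,\mathrm{KL}(P_0\|P_u)=\frac1{2R^2}\,\mathbb E_{P_0}\sum_{t\le T}\mathbb E_u\big(f_u(x_t)-q(x_t)\big)^2\le\frac{Th^2e^{-\rho^2/2}}{kR^2}=\frac{h^2}{R^2}.$$

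Under $P_0$ the queries do not depend on $u$. By Pinsker's and Jensen's inequalities, for every $t$,

$$\mathbb E_uP_u(x_t\in\mathcal C_u)\le e^{-\rho^2/2}+h/R=o(1).$$

By Lemma 4(i), each query outside $\mathcal C_u$ has gap at least $h-2B/\sqrt k$. The regret averaged over $u$ is thus at least $(1-o(1))hT$. This gives the first claim, and the second follows from $\log(T/k)\le\log T$. ∎

## 7. Conclusion

Deep bias-free networks of bounded sensitivity can be optimized to any fixed accuracy with quadratically many noisy evaluations, whatever their depth and width. Their minimax average regret is $(1+o(1))B\sqrt{2/\log(T/d)}$, and random screening followed by one local search attains it.

The rate is slow, and Theorem 1 shows that this is unavoidable without further assumptions. We have not optimized the polylogarithmic factors or tested the algorithm experimentally. Our lower bounds need two hidden layers. The exact leading constant remains open for $m=O(d)$ at polynomial horizons, and for the subclass $\mathcal N_{L,m}(B)$.

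## References

1. D. Phan-Trong, H. Tran-The, S. Gupta. NeuralBO: A black-box optimization algorithm using deep neural networks. *Neurocomputing*, 2023.
2. D. Zhou, L. Li, Q. Gu. Neural contextual bandits with UCB-based exploration. *ICML*, 2020.
3. W. Zhang, D. Zhou, L. Li, Q. Gu. Neural Thompson sampling. *ICLR*, 2021.
4. P. Kassraie, A. Krause. Neural contextual bandits without regret. *AISTATS*, 2022.
5. C. Ma, J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
6. R. Oliveira. Kernel-based guarantees for nonlinear parametric models in Bayesian optimization. arXiv:2605.13160.
7. K. Dong, J. Yang, T. Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS*, 2021.
8. D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.
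9. B. Huang et al. Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*, 2021.
10. N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.
11. K. Xu, H. Bastani, S. Goel, O. Bastani. Stochastic bandits with ReLU neural networks. *ICML*, 2024.
12. K. Dong, T. Ma. Toward $L_\infty$-recovery of nonlinear functions: A polynomial sample complexity bound for Gaussian random fields. *COLT*, 2023.
13. N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
14. Z. Wang, F. Hutter, M. Zoghi, D. Matheson, N. de Freitas. Bayesian optimization in a billion dimensions via random embeddings. *JAIR*, 2016.
15. C. Cartis, E. Massart, A. Otemissov. Global optimization using random embeddings. *Math. Program.*, 2023.
16. J. Djolonga, A. Krause, V. Cevher. High-dimensional Gaussian process bandits. *NeurIPS*, 2013.
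17. R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.*, 2018.
18. S. Chatterjee, A. Dembo. Nonlinear large deviations. *Adv. Math.*, 2016.
19. J. Kuelbs, W. Li. Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.*, 1993.
20. A. van der Vaart, J. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.*, 2008.
21. M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.
22. Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
23. T. Figiel, J. Lindenstrauss, V. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.*, 1977.
24. S. Kwapień. A remark on the median and the expectation of convex functions of Gaussian vectors. *Probability in Banach Spaces 9*, 1994.
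25. C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.
26. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
27. T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

## Appendix A. Main Lemmas

The first lemma shows that every screened point is nearly feasible in the seminorm $\|\cdot\|_f$, and that one of them is nearly optimal.

**Lemma 1.** *With probability at least $1-4/\ell$, the points of Algorithm 1 satisfy:*

*(i) every $p_i$ equals $u_i+\xi_i$ for some $u_i\in\mathbb B$ and some $\xi_i$ with $\|\xi_i\|_f\le B/r$;*

*(ii) every $p_i$ has $\|p_i\|\le2\sqrt{d/\ell}$;*

*(iii) $\max_if(p_i)\ge f^*-B/r-3B\log\ell/\ell$.*

**Proof.** The set $A=\{\xi:\|\xi\|_f\le B\}$ is closed and symmetric, and $\mu(A)\ge\frac12$ by (G1). Note that $Ke^{-r^2/2}\le2/\ell$.

By (G2), all $Z_i$ lie in $A+r\mathbb B$ except with probability $1/\ell$. This gives (i).

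By (G3), all $\|Z_i\|\le\sqrt d+r$ except with probability $2/\ell$. Since $r\ge\sqrt{2\ell}$ and $\ell\le d$, this gives (ii).

Put $r_0=\sqrt{2\ell-2\log\ell}$. By (G4) and $\|x^*\|\le1$, we have $\mu(A+r_0x^*)\ge\frac\ell2e^{-\ell}$. Some $Z_i$ therefore lies in this set, except with probability $e^{-\ell/2}\le1/\ell$. For that index, (1) gives

$$f(p_i)\ge f^*-\Lambda(1-r_0/r)-B/r .$$

Finally, $1-r_0/r\le1-r_0^2/r^2\le2\log\ell/\ell$ and $2\Lambda\le3B$. ∎

The next lemma is deterministic and does not use homogeneity. Write $f_\sigma(z)=\mathbb Ef(z+\sigma Z)$ and $g_j=\nabla f_\sigma(z_j)$.

**Lemma 2.** *Let $f$ be Lipschitz with $S(f)\le B$, and let $z_0=u_0+\xi$ with $u_0\in\mathcal K$. For arbitrary vectors $\hat g_j$, Ascend returns a point $\hat z\in\mathcal K$ with*

$$f(\hat z)\ge f(z_0)-\|\xi\|_f-\zeta,\qquad \zeta:=\frac{5B}\ell+2\eta\sum_{j<J}\|\hat g_j-g_j\| .$$

**Proof.** By (1), $|f_\sigma-f|\le\sigma B$, and $|f_\sigma(z+w)-f_\sigma(z)|\le\|w\|_f$ for all $w$. For a unit vector $w$, Gaussian integration by parts gives

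$$|w^\top\nabla^2f_\sigma(z)w|=\frac1\sigma\big|\mathbb E[\langle\nabla f(z+\sigma Z),w\rangle\langle Z,w\rangle]\big|\le\frac{\Lambda\sqrt{2/\pi}}\sigma=\frac B\sigma .$$

Define $u_{j+1}=(1-\eta)u_j+\eta e_j$. By induction, $u_j\in\mathcal K$ and $z_j=u_j+(1-\eta)^j\xi$. Hence

$$z_{j+1}=z_j+\eta(e_j-u_j)-\eta(1-\eta)^j\xi . \tag{4}$$

The choice of $e_j$ ensures $\langle\hat g_j,e_j-u_j\rangle\ge0$. Since $\|e_j-u_j\|\le2$, it follows that

$$\langle g_j,e_j-u_j\rangle\ge-2\|\hat g_j-g_j\| .$$

Apply Taylor's theorem to the first displacement in (4) and the seminorm bound to the second:

$$f_\sigma(z_{j+1})\ge f_\sigma(z_j)-2\eta\|\hat g_j-g_j\|-\frac{2B\eta^2}\sigma-\eta(1-\eta)^j\|\xi\|_f .$$

The final step of Ascend satisfies

$$f_\sigma(\hat z)\ge f_\sigma(z_J)-(1-\eta)^J(\Lambda+\|\xi\|_f).$$

Add these inequalities. The coefficients of $\|\xi\|_f$ sum to exactly one. After replacing $f_\sigma$ by $f$ at both ends, the losses that involve neither $\xi$ nor the gradient errors total at most

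$$2\sigma B+\frac{2B\eta^2J}\sigma+\Lambda e^{-\eta J}=\frac{4B}\ell+\Lambda e^{-\ell}\le\frac{5B}\ell .$$

Finally, $\hat z=\sum_{j<J}\eta(1-\eta)^{J-1-j}e_j$ is a convex combination of the $e_j$ and $0$, so it lies in $\mathcal K$. ∎

**Lemma 3.** *Under Assumptions 1 and 2, and conditionally on everything before the call to Ascend, the estimator (3) gives*

$$\mathbb E\zeta\le\frac{CB}\ell\Big(1+\frac{\|z_0\|}{\sqrt d}\Big).$$

**Proof.** Condition also on the first $j$ iterations. The summands in (3) are then independent, and their mean is $g_j$ by Gaussian integration by parts. By (1), the expected squared norm of each is at most

$$\mathbb E\big[\|Z\|_f^2\|Z\|^2\big]+\frac{R^2}{2\sigma^2}\,\mathbb E\big[(\|z_j\|^2+\sigma^2\|Z\|^2)\|Z\|^2\big].$$

The seminorm is $\Lambda$-Lipschitz, so (G3) gives $\mathbb E\|Z\|_f^4\le CB^4$. By Cauchy–Schwarz and $\mathbb E\|Z\|^4\le3d^2$, the display is at most $C\kappa B^2\ell^2d(d+\|z_j\|^2)$.

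Divide by $n=\kappa d^2\ell^6$ and use $\|z_j\|\le\max(1,\|z_0\|)$. This gives

$$\mathbb E\|\hat g_j-g_j\|\le CB\ell^{-2}\big(1+\|z_0\|/\sqrt d\big).$$

The claim follows because $\eta J=\ell$. ∎

The last lemma hides a peak beneath a background function. Write $x'$ for the first $k$ coordinates of $x$, and regard $\mathbb R^k$ as a subspace of $\mathbb R^d$.

**Lemma 4.** *Let $L\ge3$, $2\le k\le d$, $\rho>0$ and $\delta:=11\sqrt{k/(m-1)}<\frac12$. For unit vectors $u\in\mathbb R^k$, put*

$$h=\frac{2(1-2\delta)B}{\rho+2},\qquad \mathcal C_u=\Big\{x: x'\ne0,\ \langle u,x'\rangle\ge\frac{\rho\|x'\|}{\sqrt k}\Big\}.$$

*There are networks $q$ and $f_u$ in $\mathcal F_{L,m}(B)$, positive wherever $x'\ne0$, with the following properties.*

*(i) $f_u=q$ outside $\mathcal C_u$, and $f_u(u)-f_u(x)\ge h-2B/\sqrt k$ for all $x\in\mathbb B\setminus\mathcal C_u$.*

*(ii) For uniform $u$ and any fixed $x$, we have $\mathbb P(x\in\mathcal C_u)\le e^{-\rho^2/2}$. If $x\in\mathbb B$, then also*

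$$\mathbb E_u(f_u(x)-q(x))^2\le\frac{2h^2}ke^{-\rho^2/2}.$$

**Proof.** Let $w_1,\dots,w_{m-1}$ be independent uniform unit vectors in $\mathbb R^k$. For unit $x'$, the mean $c_k=\mathbb E\phi(\langle w_1,x'\rangle)$ is at least $(2\pi k)^{-1/2}$. Define

$$\nu(x')=\frac1{(m-1)c_k}\sum_i\phi(\langle w_i,x'\rangle).$$

Symmetrization and the contraction inequality [26, Theorem 4.12] each cost a factor two. With independent random signs $s_i$, they give

$$\mathbb E\sup_{\|x'\|=1}|\nu(x')-1|\le\frac{4\,\mathbb E\|\sum_is_iw_i\|}{(m-1)c_k}\le4\sqrt{\frac{2\pi k}{m-1}}\le\delta .$$

Fix a realization for which the supremum is at most $\delta$. Put $\beta=B-h>0$ and $q(x)=\beta\nu(x')/((1+\delta)\sqrt k)$. Then

$$(1-2\delta)\frac{\beta\|x'\|}{\sqrt k}\le q(x)\le\frac{\beta\|x'\|}{\sqrt k}. \tag{5}$$

Define

$$f_u(x)=\max\{q(x),\ h\langle u,x'\rangle-q(x)\}=\phi(q(x))+\phi\big(h\,\phi(\langle u,x'\rangle)-2q(x)\big).$$

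This is a network with hidden widths $m$ and $2$. It is nonnegative, so further layers can pass it on unchanged. The same holds for $q$.

Since $q$ is subadditive, (5) gives $\|\xi\|_q\le\beta\|\xi'\|/\sqrt k$. Therefore

$$\|\xi\|_{f_u}\le\frac{\beta\|\xi'\|}{\sqrt k}+h|\langle u,\xi'\rangle|,$$

and both $S(q)$ and $S(f_u)$ are at most $\beta+h=B$.

Next, $\beta\ge B\rho/(\rho+2)$, so $2(1-2\delta)\beta\ge h\rho$. By (5),

$$0\le f_u(x)-q(x)\le h\,\phi\big(\langle u,x'\rangle-\rho\|x'\|/\sqrt k\big). \tag{6}$$

Thus $f_u=q$ outside $\mathcal C_u$. On $\mathbb B$ we have $q\le B/\sqrt k$, while $f_u(u)\ge h-B/\sqrt k$. This proves (i).

The even moments of a coordinate $u_1$ are at most those of $N(0,1/k)$. Hence $\mathbb P(u_1\ge s/\sqrt k)\le e^{-s^2/2}$ for $s\ge0$, which is the first claim of (ii). For $x\in\mathbb B$, (6) then gives

$$\mathbb E_u(f_u(x)-q(x))^2\le\frac{h^2}k\int_0^\infty2s\,e^{-(\rho+s)^2/2}\,ds\le\frac{2h^2}ke^{-\rho^2/2}. \qquad∎$$

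## Appendix B. Proofs of the Remaining Theorems

### B.1. Proof of Theorem 2

Put $s=B^2/\varepsilon^2$ and $\psi(t)=t\log(1+s/t)$, so that $H=\psi(k)$. The function $\psi$ is increasing and concave, with $\psi(0+)=0$ and $\psi\le s$. In particular,

$$H\ge\log(1+s),\qquad H\ge\min(k,s)\log2,\qquad \psi(\min(k,s))\ge H\log 2. \tag{7}$$

**Upper bound.** Let $x^\circ$ maximize $f$ on the unit sphere and put $M=f(x^\circ)$. By homogeneity, $f^*=\max(M,aM)$. Set

$$r=\min(8B/\varepsilon,\sqrt k)\ge 1,\qquad A=\{\xi:\|\xi\|_f\le r\varepsilon/8\}.$$

If $r=8B/\varepsilon$, then $\mu(A)\ge\frac12$ by (G1). Otherwise put $t=r\varepsilon/(8B)<1$. We have $\|\xi\|_f\le\|W\xi\|$ for a matrix $W$ of rank at most $k$ with $\|W\|_F\le B$. So $Z\in A$ whenever its coordinates along the $k$ leading right singular vectors of $W$ lie in $[-t,t]$. This gives $\mu(A)\ge(t/3)^k$.

In either case, (7) yields $r^2+\log(1/\mu(A))\le CH$. The set $A'=A\cap\{\xi:\langle\xi,x^\circ\rangle\ge0\}$ has measure at least $\mu(A)/2$. By (G4), $\mu(A'+rx^\circ)\ge2p$, where $p=e^{-C_1H}$ for an absolute constant $C_1$.

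By (G3), $\|Z\|\le\sqrt d+\sqrt{2C_1H}$ except with probability $p$. Hence, with probability at least $p$, the point $z_0=Z/r$ satisfies

$$z_0=x^\circ+\xi,\qquad\|\xi\|_f\le\varepsilon/8,\qquad1\le\|z_0\|\le C\sqrt{dH}.$$

Run Ascend from $z_0$ on $\mathbb B$ with $\ell=\lceil C_2\sqrt{sH}\rceil$. For such a start and a large enough constant $C_2$, Lemma 3 gives $\mathbb E\zeta\le\varepsilon/8$. Lemma 2 and Markov's inequality then give $f(\hat z)\ge M-\varepsilon/2$ with conditional probability at least $\frac12$. Also $f(z_0)\ge M-\varepsilon/2$ by (1).

If $M>\varepsilon/2$, normalizing $\hat z$ does not decrease its value. If $M\le\varepsilon/2$, normalizing $z_0$ preserves the nonpositive lower bound $M-\varepsilon/2$, because $\|z_0\|\ge1$. Take as candidates both normalized vectors (when defined) and their multiples by $a$. With probability at least $p/2$, one of these is $\varepsilon/2$-optimal in $\mathcal D$.

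Repeat this independently $\lceil4/p\rceil$ times. All runs fail with probability at most $e^{-2}$. Evaluate each candidate $\lceil C\kappa sH\rceil$ times, so that all averages are accurate to $\varepsilon/4$ with probability at least $5/6$. The candidate with the best average is then $\varepsilon$-optimal with probability at least $2/3$.

The number of queries is at most $Cp^{-1}\kappa(d^2\ell^{10}+sH)$. By (7), this is at most $\kappa d^2e^{CH}$.

**Lower bound.** Let $j=\min\{d-1,\lfloor(m-1)/2\rfloor,\lfloor s/36^2\rfloor\}$. For $\varepsilon\le cB$ we have $j\ge1$ and $j\ge c\min(k,s)$. Define

$$F(x)=\phi\Big(2\varepsilon\,\phi(x_{j+1})-\frac B{4j}\sum_{i\le j}|x_i|\Big).$$

Use a first layer that computes $x_{j+1}$ and $\pm x_i/\sqrt j$ for $i\le j$. Its Frobenius norm is $\sqrt3$. The second layer is one row of squared norm $B^2/8+4\varepsilon^2\le B^2/3$, and later layers have norm one. So $F$ and all its rotations lie in $\mathcal N_{L,m}(B)$.

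The maximum of $F$ on $\mathcal D$ is $2\varepsilon$, so every $\varepsilon$-maximizer lies in the cone $\{F>0\}$. An $\ell_1$ ball of radius $t$ in $\mathbb R^j$ has volume $(2t)^j/j!$. Bounding the Gaussian density by its maximum, the cone has measure

$$p_0\le(2\pi)^{-j/2}\,\frac{(16j\varepsilon/B)^j}{j!}\,\mathbb E|Z_{j+1}|^j\le\Big(\frac{18\varepsilon\sqrt j}B\Big)^j .$$

Rotate $F$ uniformly at random. Couple an algorithm's run on this function with its run on the zero function, using the same noise and internal randomness. The runs agree until a query enters the rotated cone. With $N$ queries, the success probability is therefore at most $(N+1)p_0$.

Since $s/j\ge36^2$, concavity of $\psi$ and (7) give $\log(1/p_0)\ge c\psi(j)\ge cH$. For $\varepsilon/B$ small, $H\ge\log(1+s)$ is large enough to absorb the remaining constants. Hence $N(\varepsilon)\ge e^{cH}$. ∎

### B.2. Proof of Theorem 3

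**(a)** Let $x^*$ maximize $f$ on $\mathcal K$. By (G1) and (G4), with probability at least $\frac12e^{-r^2/2}$ we have $z_0=x^*+\xi$ with $\|\xi\|_f\le B/r$. On this event, (1) and Lemma 2 give

$$f(\hat z)\ge f(x^*)-2B/r-\zeta .$$

The gradient estimates are conditionally unbiased, with $\mathbb E\|\hat g_j-g_j\|\le\Lambda/\ell^2$. By Markov's inequality, $\zeta\le(5B+4\Lambda)/\ell\le11B/\ell$ with conditional probability at least $\frac12$.

**(b)** For the upper bound, take $\ell=\lceil B^2/\varepsilon^2\rceil$ and $r=2B/(\varepsilon-11\varepsilon^2/B)$. Return the best of $\lceil8e^{r^2/2}\rceil$ independent runs. By (a), it is $\varepsilon$-optimal with probability at least $1-e^{-2}$. Each run uses $\ell^8+1$ queries, and $r^2/2=2B^2/\varepsilon^2+O(B/\varepsilon)$.

For the lower bound, apply Lemma 4 with $\mathcal K=\mathbb B$, $k=d$ and $\rho=2B/\varepsilon-3$. Take $d$ and $m/d$ so large that $h-2B/\sqrt d>\varepsilon$. Every $\varepsilon$-maximizer of $f_u$ then lies in $\mathcal C_u$.

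The functions $f_u$ and $q$ agree on the open complement of $\mathcal C_u\cup\{0\}$. At the origin both vanish, and neither is differentiable, since each is homogeneous and positive elsewhere. So the oracle answers for $f_u$ and $q$ agree at every point outside $\mathcal C_u$.

Draw $u$ uniformly and couple the two runs. By Lemma 4(ii), an algorithm with $N$ queries succeeds with probability at most $(N+1)e^{-\rho^2/2}$. Since $\rho^2/2=2B^2/\varepsilon^2-O(B/\varepsilon)$, the claim follows. ∎
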